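\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[margin=1.1in]{geometry}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{assumption}{Assumption A}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}

\title[Why the back-and-forth method is fast]{Why the back-and-forth method is fast:\\ Convergence rates for vanishing densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The back-and-forth method of Jacobs and L\'eger computes optimal transport maps by taking $\dot H^1$ gradient steps on the two Kantorovich potentials in turn. We prove that this alternation is an acceleration. For the quadratic cost and smooth densities which jump to zero outside smooth uniformly convex sets, the method with a small fixed step has error $O(n^{-5})$ after $n$ iterations, from any initial potential and in any dimension $d\ge2$. Gradient ascent on a single potential can be as slow as $n^{-2}$, even for two balls. In the plane the exponent $5$ is optimal, so the worst-case rate is not exponential. Nothing is assumed about the iterates.
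\end{abstract}
\maketitle

\section{Introduction}

Optimal transport has become a standard tool in imaging and in the numerical solution of PDEs, where maps are needed on grids with millions of points. One of the fastest ways to obtain them is the back-and-forth method of Jacobs and L\'eger \cite{JL}, later extended to gradient flows in \cite{JLL}. Two features of the method stand out in experiments. It handles densities which are zero on most of the domain, and it is much faster than the same gradient ascent performed on one Kantorovich potential only. To transport a disc onto another with error $10^{-6}$, it takes $5$ iterations where one-sided ascent takes $321$ \cite[Table 5]{JL}. Jacobs and L\'eger describe the observed rate as approximately exponential, and leave open the reasons for both the stability and the speed.

The existing theory does not distinguish the two algorithms. The ascent property in \cite[Section 3]{JL} assumes two-sided Hessian bounds on all iterates. Kim, Zhou, Zhu and Chen \cite{KZZC} obtain the rate $O(n^{-1/2})$ for a one-sided scheme, assuming that the gradients stay bounded in $\dot H^1$. Ganedi and Kouhkouh \cite{GK} remove such assumptions by mollifying the gradient and letting the step size tend to zero. For power costs and arbitrary bounded densities they obtain a one-sided flow with error $O(1/t)$, and they mention the alternating scheme as ongoing work.

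We study the unmodified iteration with a fixed step, for a class of densities which contains the disc and ball examples of \cite{JL} (Assumption A below). We prove three results on the error in the dual value.
\begin{itemize}
\item The back-and-forth method has error $O(n^{-5})$, uniformly in the initial potential (Theorem~\ref{thm:main}).
\item For two balls and a suitable initial potential, one-sided ascent has error at least of order $n^{-2}$, whichever side is used (Theorem~\ref{thm:one}).
\item For $d=2$ the rate $n^{-5}$ is optimal up to logarithms, for every pair of densities in the class (Theorem~\ref{thm:sharp}).
\end{itemize}
Thus alternation lowers the worst-case number of iterations for accuracy $\epsilon$ from at least $\epsilon^{-1/2}$ to at most $\epsilon^{-1/5}$, up to constants.

\subsection{Overall approach}

Let $\mu,\nu$ have supports $X,Y$. A pair of conjugate potentials defines a map $T$ and its generalized inverse $S$. The two gradient steps are driven by the residuals $T_\#\mu-\nu$ and $S_\#\nu-\mu$.

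Heuristically, the slow errors are thin layers near $\partial X$ which $T$ sends far outside $Y$. Since $S_\#\nu$ is computed from points of $Y$, it does not register where such a layer went. A layer of thickness $a$ causes an error $E\approx a^2$, while $\|S_\#\nu-\mu\|^2_{\dot H^{-1}}\approx a^3=E^{3/2}$. This leads to the rate $n^{-2}$. However, when the two residuals are written in the same coordinates and added, their linearizations cancel, and the lost mass remains. In the plane, the hardest layer to detect in this way is a cap of thickness $a$ and width $\sqrt a$. It has $E\approx a^{5/2}$ and squared mass $a^3=E^{6/5}$, which leads to $n^{-5}$. Propositions~\ref{prop:two} and~\ref{prop:gap} turn this picture into inequalities valid for all conjugate pairs.

We must also show that a fixed step is stable, although the gradient may not belong to $\dot H^1$ and the potentials have no Hessian bounds. We compare the gradient with a regular function lying below it, and use that the $c$-transform reverses order. We then bound the second variation by an integral over the graph of $T$, whose area is controlled by monotonicity.

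The tools are classical: partial balayage \cite{GS}, Minty's parametrization of monotone graphs \cite{Min}, the second variation of the semi-discrete dual problem (see \cite{KMT}), regularization by inf-convolution \cite{LL}, Whitney extension and maximal functions \cite{St}, and dyadic energies of the type used in \cite{HW}. Inequality \eqref{eq:p} is a variant of the stability argument for Lipschitz optimal maps in \cite{Gig}.

\subsection{Future work and paper outline}

Our results concern the iteration in continuous space with a small constant step. They do not cover grids, the adaptive steps of \cite{JL}, or discontinuous optimal maps. Theorem~\ref{thm:sharp} is a worst-case statement, and does not determine the rate from the particular start $\phi_0=0$. We also do not prove that the exponent $5$ is optimal for $d\ge3$.

Section~\ref{sec:back} fixes the setting. Section~\ref{sec:main} derives the convergence rate from three propositions, and Section~\ref{sec:lower} gives the lower bounds. The remaining proofs are in the appendix.

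\section{Background}\label{sec:back}

\subsection{Optimal transport and conjugate potentials}

Let $\Om=[0,1]^d$ with $d\ge2$, and $\phi^c(x)=\inf_{y\in\Om}\frac12|x-y|^2-\phi(y)$. The dual problem is to maximize $J(\phi)=\int\phi\,d\nu+\int\phi^c\,d\mu$. The following hypothesis is in force throughout.

\begin{assumption}
$X$ and $Y$ are convex bodies with $C^2$ boundary in the interior of $\Om$. The probability densities $\mu$ and $\nu$ are positive and Lipschitz on $X$ and $Y$ respectively, and zero elsewhere. The optimal map from $\mu$ to $\nu$ is the restriction of $T_*=\nabla U$, where $U\in C^3(\R^d)$ and $\lambda I\le\nabla^2U\le\lambda^{-1}I$ for some $\lambda>0$.
\end{assumption}

The assumption is symmetric in $\mu$ and $\nu$, and we write $S_*=T_*^{-1}$. It holds whenever $X,Y$ are smooth and uniformly convex and the densities are smooth and positive on them. Indeed the Brenier potential is then smooth and strongly convex on $X$ \cite{Caf,Urb}. To obtain $U$, take a compactly supported extension and add a large multiple of $\vartheta(\dist(\cdot,X))$, where $\vartheta$ is smooth and convex, $\vartheta=0$ on $[0,t]$ and $\vartheta''=1$ on $[2t,\infty)$, with $t$ small.

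Constants $c,C$, and those implicit in $\lesssim$, depend only on the data in Assumption A. Subscripts show further dependence. We set
\[
\delta(x)=\dist(x,X),\qquad \tau(x)=\dist(x,\R^d\setminus X),
\]
and $U(x'|x)=U(x')-U(x)-T_*x\cdot(x'-x)$.

We represent $c$-conjugate potentials $(\phi,\psi)$ by the convex functions $u=\frac12|x|^2-\psi$ and $v=\frac12|y|^2-\phi$ on $\Om$. With $u^*(y)=\sup_{x\in\Om}x\cdot y-u(x)$ they satisfy $v=u^*$ and $u=v^*$, and we call $(u,v)$ a \emph{conjugate pair}. It defines maps $T=\nabla u$, $S=\nabla v$ and a closed monotone set
\[
\Gamma=\{(x,y)\in\Om^2:u(x)+v(y)=x\cdot y\}.
\]
Its error is
\[
E=\max J-J(\phi)=\int e\,d\mu,\qquad e(x)=u(x)+v(T_*x)-x\cdot T_*x\ge0.
\]
For almost every $x\in X$ put
\[
x^+=S_*(Tx),\qquad x^-=S(T_*x),\qquad D(x)=\max_\pm|x^\pm-x|,
\]
so that $(x,T_*x^+)$ and $(x^-,T_*x)$ belong to $\Gamma$. By convexity $e(x)\le(Tx-T_*x)\cdot(x-x^-)$. Together with the chain rule this gives
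\begin{equation}\label{eq:e}
e\lesssim D^2,\qquad \nabla e(x)=\nabla^2U(x)\,(x^++x^--2x)+O(D(x)^2).
\end{equation}
A weaker measure of the error is
\[
Q=\int\eps^2\,d\mu,\qquad \eps(x)=\dist\big((x,T_*x),\Gamma\big)\le D(x).
\]
The next lemma says that a displacement much larger than $\eps$ must start near $\partial X$ and leave $X$.

\begin{lemma}\label{lem:geom}
There are $\kappa\in(0,1)$ and $C_0\ge1$ with the following property. Let $\Gamma'\subset\R^d\times\R^d$ be closed and monotone, and let $r\ge0$ be $\kappa$-Lipschitz on $\R^d$ with $\dist((z,T_*z),\Gamma')\le r(z)$ for all $z\in X$. If $(x_1,T_*x_2)\in\Gamma'$, then for $i=1,2$,
\begin{enumerate}[(a)]
\item $|x_1-x_2|\le C_0\big(r(x_i)+\delta(x_1)+\delta(x_2)\big)$,
\item $\min\big(|x_1-x_2|,\tau(x_i)\big)\le C_0\,r(x_i)$.
\end{enumerate}
\end{lemma}

\subsection{Gradient steps}

Let $G=(-\Delta)^{-1}$ with zero Neumann conditions, acting on measures through the Green function. For a probability measure $\rho$, the function $w=G(\rho-\mu)$ is integrable and lower semicontinuous, with values in $(-\infty,+\infty]$. After even reflection across the faces of $\Om$ it satisfies $\Delta w\le\|\mu\|_\infty$, and
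\begin{equation}\label{eq:mean}
w(x)\ge\fint_{B(x,s)}w-Cs^2\qquad\text{for all }x\text{ and }s>0.
\end{equation}
A \emph{$\psi$-step} of size $\sigma$ replaces $(u,v)$ by the conjugate pair
\[
v_+=(u+\sigma w)^*,\qquad u_+=v_+^*,\qquad\text{where } w=G(S_\#\nu-\mu).
\]
This makes sense even if $w\notin\dot H^1$. We have $u_+\le u+\sigma w$, and for almost every $y$ the supremum defining $v_+(y)$ is attained at $S_+y=\nabla v_+(y)$. A \emph{$\phi$-step} is the same operation with $(u,\mu,S)$ and $(v,\nu,T)$ exchanged.

\subsection{Boundary balls and a maximal function}

Fix $s_0>0$, small compared with the radii of curvature of $\partial X$, so that $\{\delta\le5s_0\}$ and its image under $T_*$ lie in the interior of $\Om$. A \emph{scale} is a number $2^{-j}s_0$ with $j\ge0$. For each scale $s$, take a maximal $s$-separated subset of $\partial X$ and the closed balls of radius $2s$ around its points. These \emph{boundary balls} cover the points within distance $s$ of $\partial X$. We write $s_B$ for the scale of a boundary ball $B$, and $AB$ for its dilate by a factor $A$. Sums over $B$ run over boundary balls of all scales.

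For a bounded function $F$ on $\Om$, extended by zero, and $A\ge1$, define
\[
\N_AF(x)=\sup\big\{|F(\zeta)|:|x-\zeta|<A(|F(\zeta)|+\delta(\zeta))\big\},\qquad [F]=\|\N_1F\|_{L^2(\R^d)},
\]
with $\sup\emptyset=0$. Note that $\|F\|_2\le[F]$.

\begin{lemma}\label{lem:max}
Let $A\ge1$ and $0\le\gamma\in L^2(\R^d)$.
\begin{enumerate}[(i)]
\item $\|\N_AF\|_2\le C_A[F]$. If $|F|\le A(|F_1|+|F_2|)$, then $[F]\le C_A([F_1]+[F_2])$.
\item Suppose that whenever $F(\zeta)\ne0$ there is $t\ge(|F(\zeta)|+\delta(\zeta))/A$ with $|F(\zeta)|\le A\fint_{B(\zeta,t)}\gamma$. Then $[F]\le C_A\|\gamma\|_2$.
\item There is an $A^{-1}$-Lipschitz function $g\ge0$ with $\|g\|_2\le C_A[F]$ and
\[
|F(\zeta)|\le g(x)+A^{-1}\big(|x-\zeta|-A\delta(\zeta)\big)_+\qquad\text{for all }x,\zeta.
\]
\item $\sum_Bs_B^d\big(\fint_{AB}\gamma\big)^2\le C_A\|\gamma\|_2^2$. If $0\le\alpha_B\le As_B$, then $\big[\sum_B\alpha_B\one_{2B}\big]^2\le C_A\sum_B\alpha_B^2s_B^d$.
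\end{enumerate}
\end{lemma}

Since $\eps$ is Lipschitz and bounded on $X$, part (ii) gives $[\eps\one_X]\lesssim\sqrt Q$, with $t=c\,\eps(\zeta)$. It also gives $[\sqrt Q\one_\Om]\lesssim\sqrt Q$, with $t=1$. By (iii) we may attach to each conjugate pair a $\kappa$-Lipschitz function $r$ with
\begin{equation}\label{eq:r}
r\ge\eps\text{ on }X,\qquad r\ge\sqrt Q\text{ on }\Om,\qquad\|r\|_2^2\lesssim Q.
\end{equation}
Lemma~\ref{lem:geom} applies to $\Gamma$ and $r$. The Lipschitz bound also yields $\|r\|_\infty^{d+2}\lesssim Q$.

\section{The back-and-forth method}\label{sec:main}

Write $T_\phi(x)=x-\nabla\phi^c(x)$. Starting from a $c$-concave $\phi_0$, the method of \cite{JL} iterates
\begin{align*}
\phi_{n+\frac12}&=\phi_n+\sigma G(\nu-T_{\phi_n\#}\mu),&\psi_{n+\frac12}&=(\phi_{n+\frac12})^c,\\
\psi_{n+1}&=\psi_{n+\frac12}+\sigma G(\mu-T_{\psi_{n+\frac12}\#}\nu),&\phi_{n+1}&=(\psi_{n+1})^c.
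\end{align*}
In our notation, it produces conjugate pairs $(u_k,v_k)$ by alternating $\phi$-steps and $\psi$-steps, with $v_{2n}=\frac12|y|^2-\phi_n$. Quantities attached to the $k$th pair carry the index $k$.

\begin{theorem}\label{thm:main}
Under Assumption A there are $\sigma_0,C>0$ such that, for every $\sigma\in(0,\sigma_0]$, every $c$-concave $\phi_0$ and every $n\ge0$,
\[
\max J-J(\phi_n)\le\frac{C}{(1+\sigma n)^5},\qquad \|T_{\phi_n}-T_*\|_{L^1(\mu)}\le\frac{C\sigma^{-1/2}}{(1+\sigma n)^{5/2}}.
\]
\end{theorem}

We first estimate the progress made in a single step, and then explain what is gained by alternating.

\subsection{$\dot H^1$-gradient ascent}

Put $\Phi(u)=\int u^*\,d\nu$. The following lemma takes the place of Hessian bounds on the iterates.

\begin{lemma}\label{lem:smooth}
For every conjugate pair, every $f\in C^1(\Om)$ and $0\le t\le1$,
\[
\Phi(u+tf)\le\Phi(u)-t\int f\,d(S_\#\nu)+Ct^2\big([\nabla f]^2+Q\big).
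\]
\end{lemma}

The gradient $w$ is too rough to be used as $f$. We replace it by a minorant which is still an ascent direction.

\begin{lemma}\label{lem:bal}
Let $\rho$ be a probability measure on $\Om$, let $w=G(\rho-\mu)$, and let $k\colon\Om\to[0,1]$ be Borel. There is $\tilde w\in C^1(\Om)$ with $\tilde w\le w$ everywhere, such that
\[
\int\tilde w\,d\rho-\int w\,d\mu=\|\nabla\tilde w\|_2^2+\int_\Om(w-\tilde w)k,\qquad[\nabla\tilde w]\lesssim\|\nabla\tilde w\|_2+[\delta k].
\]
\end{lemma}

\begin{definition}
A \emph{test function of size $N$} for $X$ is a function $f\in C^{1,1}(\Om)$ with zero normal derivative on $\partial\Om$, such that $|\Delta f|\le1$ and $[\nabla f]+[\delta\Delta f]\le N$ for some Borel representative of $\Delta f$. Test functions for $Y$ are defined by replacing $\delta$ with $\dist(\cdot,Y)$ throughout.
\end{definition}

Up to a small error, the progress in one step controls the residual both before and after the step.

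\begin{prop}\label{prop:step}
Let $\sigma\le c$, and let a $\psi$-step take $(u,v)$ to $(u_+,v_+)$. Then $E_+\le E+C\sigma^2Q$. Moreover, for every test function $f$ of size $N$ for $X$ and every $\eta\in(0,1)$,
\[
\Big|\int f\,d(S_\#\nu-\mu)\Big|+\Big|\int f\,d(S_{+\#}\nu-\mu)\Big|\le\eta N^2+\frac C\eta\Big(\frac{E-E_+}\sigma+C\sigma(N^2+Q)\Big).
\]
\end{prop}

Since $E$ and $Q$ are unchanged when the two sides are exchanged, the symmetric statement holds for $\phi$-steps.

\subsection{Back-and-forth updates}

The quantity $Q$ hardly sees thin layers which are sent far away. We record them scale by scale. For a boundary ball $B$ let
\[
M_B=\{x\in B\cap X:D(x)\ge s_B\},\qquad a_B=|M_B|\,s_B^{1-d}\lesssim s_B.
\]
Thus $a_B$ is the mean thickness of the layer in $B$ which is displaced by at least $s_B$. Define
\[
W=\sum_Ba_B^2s_B^d,\qquad H=Q+W\lesssim1.
\]
For $t>0$ and almost every $x\in X$ we have
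\begin{equation}\label{eq:D}
\min(D(x),t)\lesssim r(x)+\sum_{s_B\le t}s_B\one_{M_B}(x).
\end{equation}
Indeed, let $s$ be the largest scale not exceeding the left side; the two are comparable. If $\tau(x)\le s$, then $x\in M_B$ for a ball of scale $s$. Otherwise $s\le C_0r(x)$ by Lemma~\ref{lem:geom}(b). At most $C(t/s)^{d-1}$ balls of scale $s\le t$ meet a given ball $B(z,t)$, so \eqref{eq:D} and Cauchy--Schwarz give
\begin{equation}\label{eq:Dint}
\int_{X\cap B(z,t)}\min(D,t)\lesssim t^{d/2}\sqrt H.\qquad\text{In particular }\int_XD\lesssim\sqrt H.
\end{equation}

The next proposition is the reason for the acceleration: the two residuals together control $H$.

\begin{prop}\label{prop:two}
For every conjugate pair there are test functions $f$ for $X$ and $g$ for $Y$, of size $C\sqrt H$, such that
\[
\int f\,d(S_\#\nu-\mu)+\int g\,d(T_\#\mu-\nu)\ge cH.
\]
\end{prop}

\begin{prop}\label{prop:gap}
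Every conjugate pair satisfies $E\le CH^{5/6}$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $k\ge1$, the $k$th pair is the output of a step of one kind and the input of a step of the other kind. Proposition~\ref{prop:step} therefore bounds both integrals in Proposition~\ref{prop:two}:
\[
cH_k\le C\eta H_k+\frac C\eta\Big(\frac{E_{k-1}-E_{k+1}}\sigma+C\sigma(H_{k-1}+H_k)\Big).
\]
Choosing $\eta$ and then $\sigma_0$ small, we get $H_k\le\frac14H_{k-1}+C_1(E_{k-1}-E_{k+1})/\sigma$. Hence $\mathcal L_k=E_k+E_{k+1}+\frac\sigma{2C_1}H_k$ satisfies
\begin{equation}\label{eq:lyap}
\mathcal L_{k-1}-\mathcal L_k\ge\frac\sigma{4C_1}H_{k-1}.
\end{equation}
By Propositions~\ref{prop:step} and~\ref{prop:gap}, $\mathcal L_k\lesssim E_k+\sigma H_k\lesssim H_k^{5/6}$. So $\mathcal L_k\le\mathcal L_{k-1}-c\sigma\mathcal L_{k-1}^{6/5}$, and convexity of $t\mapsto t^{-1/5}$ gives $\mathcal L_k^{-1/5}\ge\mathcal L_{k-1}^{-1/5}+c\sigma/5$ as long as $\mathcal L_k>0$. Since $\mathcal L_0\lesssim1$, we obtain $\mathcal L_k\lesssim(1+\sigma k)^{-5}$. This bounds $E_k$ and $\sigma H_k$, and the estimate for the map follows from \eqref{eq:Dint}.
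\end{proof}

Summing \eqref{eq:lyap} also gives an estimate needed for the lower bound:
\begin{equation}\label{eq:sum}
\sigma\sum_{k\ge0}H_k\lesssim E_0+H_0.
\end{equation}

\section{Lower bounds}\label{sec:lower}

\subsection{One-sided ascent}

The method used for comparison in \cite{JL} is $\phi_{n+1}=(\phi_n+\sigma G(\nu-T_{\phi_n\#}\mu))^{cc}$. It consists of $\phi$-steps only, and its twin consists of $\psi$-steps only.

\begin{theorem}\label{thm:one}
Let $\mu$ and $\nu$ be uniform on two balls in the interior of $\Om$. For each of the two one-sided methods there is a $c$-concave initial potential such that, for all sufficiently small $\sigma$ and all $n$, the error after $n$ steps is at least $c(1+\sigma n)^{-2}$. If the balls are concentric and distinct, and one updates the potential of the larger ball, the initial potential may be taken to be zero.
\end{theorem}

From the same initial potential, the back-and-forth method has error $O((1+\sigma n)^{-5})$ by Theorem~\ref{thm:main}.

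\subsection{Optimality of the exponent}

\begin{theorem}\label{thm:sharp}
Let $d=2$ and let $\mu,\nu$ satisfy Assumption A. For every $\sigma\in(0,\sigma_0]$ and every $n$ there is a $c$-concave $\phi_0$ whose back-and-forth iterates satisfy
\[
\max J-J(\phi_n)\ge\frac{c}{(2+\sigma n)^5\log^{20}(2+\sigma n)}.
\]
\end{theorem}

In particular, for these step sizes no exponential bound holds uniformly in $\phi_0$, even for two discs.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
Let $\ell=|x_1-x_2|>0$. For $z\in X$ with $|z-x_1|\le2\ell$, compare $(x_1,T_*x_2)$ with a point of $\Gamma'$ nearest to $(z,T_*z)$. Monotonicity gives
\begin{equation}\label{eq:mono}
(z-x_1)\cdot(T_*z-T_*x_2)\ge-Cr(z)\big(\ell+r(z)\big).
\end{equation}
(a) We may assume $\delta(x_1)+\delta(x_2)\le c\ell$. At the midpoint of $[x_1,x_2]$ the left side of \eqref{eq:mono} is at most $-\lambda\ell^2/4$. By convexity there is $z\in X$ within $c\ell$ of the midpoint, and there it is at most $-\lambda\ell^2/8$ if $c$ is small. Thus $r(z)\gtrsim\ell$, and $r(x_i)\ge r(z)-\kappa\ell\gtrsim\ell$ if $\kappa$ is small.

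(b) Let $a=\min(\ell,\tau(x_i))>0$. If $i=1$, take $z=x_1+ca\omega$, where $\omega$ is the unit vector along $T_*x_2-T_*x_1$. If $i=2$, define $z$ by $T_*z=T_*x_2+ca\omega$, where $\omega$ is the unit vector along $x_1-x_2$. For $c$ small we have $|z-x_i|\le a$, so $z\in X$, and the left side of \eqref{eq:mono} is at most $-c'a\ell$. Hence $r(z)\gtrsim a$, and $r(x_i)\gtrsim a$ as before.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $\mathcal M$ be the Hardy--Littlewood maximal operator, which is bounded on $L^2$.

(i) The set $\{\N_AF>t\}$ is the union of the balls $B(\zeta,A(|F(\zeta)|+\delta(\zeta)))$ with $|F(\zeta)|>t$. By Vitali's covering lemma its measure is at most $(5A)^d|\{\N_1F>t\}|$. For the second claim use $\N_1F\le2A\max_i\N_{2A}F_i$.

(ii) The hypothesis gives $\N_1F\le C_A\mathcal M\gamma$.

(iii) Take $g(x)=\sup_\zeta\big(|F(\zeta)|-A^{-1}(|x-\zeta|-A\delta(\zeta))_+\big)_+$, which is at most $\N_AF(x)$.

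(iv) Each $B$ contains a ball of radius $s_B/2$ on which $\delta$ is comparable to $s_B$. These balls have bounded overlap, and on each of them $\fint_{AB}\gamma\le C_A\mathcal M\gamma$. This proves the first claim. By duality, $\gamma_0=\sum\alpha_B\one_{3B}$ satisfies $\|\gamma_0\|_2^2\lesssim\sum\alpha_B^2s_B^d$. Let $F=\sum\alpha_B\one_{2B}$. At a point $\zeta$ only scales $s\ge\delta(\zeta)/4$ contribute, and the scales $s\le c_AF(\zeta)$ contribute at most $F(\zeta)/2$. So $F(\zeta)\le2\gamma_0$ on $B(\zeta,t)$ for $t=\max(c_AF(\zeta),\delta(\zeta)/4)$, and (ii) applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Regard $v_t=(u+tf)^*$ as a convex function on $\R^d$, and let $\Gamma_t=\{(x,y):x\in\partial v_t(y)\}$. Note that $\Gamma\subset\Gamma_0$. By Minty's theorem, every $\xi\in\R^d$ is uniquely a sum $x_t(\xi)+y_t(\xi)$ with $(x_t(\xi),y_t(\xi))\in\Gamma_t$.

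\textbf{Step 1.} We claim that
\begin{equation}\label{eq:second}
\Phi(u+tf)-\Phi(u)+t\int f\,d(S_\#\nu)\le\|\nu\|_\infty\int_0^t(t-t')R(t')\,dt',
\end{equation}
where $R(t)=\int\one_Y(y_t(\xi))\,|\nabla f(x_t(\xi))|^2\,d\xi$.

First restrict the supremum defining $v_t$ to finitely many points $x_i\in\Om$. Then $v_t(y)$ is convex and piecewise affine in $(y,t)$, and its gradient jumps by $(x_i-x_j,f(x_j)-f(x_i))$ between adjacent cells. Let $\Sigma_{ij}(t)\subset\R^d$ be the common facet of cells $i$ and $j$ at time $t$, when they have one. In the sense of distributions,
\[
\frac{d^2}{dt^2}\int v_t\,d\nu=\sum_{i<j}\frac{(f(x_i)-f(x_j))^2}{|x_i-x_j|}\int_{\Sigma_{ij}(t)}\nu\,d\mathcal H^{d-1}.
\]
The fraction is at most $\int_{[x_i,x_j]}|\nabla f|^2\,d\mathcal H^1$. The segment $[x_i,x_j]$ is orthogonal to $\Sigma_{ij}(t)$, and their product lies in $\Gamma_t$. By uniqueness in Minty's theorem the prisms $[x_i,x_j]+\Sigma_{ij}(t)$ have disjoint interiors. So the sum is at most $\|\nu\|_\infty R(t)$, which proves \eqref{eq:second} in this case.

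Now let the points become dense. The functions $v_t$ converge locally uniformly. Hence their gradients converge almost everywhere, and their proximal maps $y_t$ converge pointwise. As $Y$ is closed and the integrands are bounded and supported in $\Om+Y$, Fatou's lemma gives \eqref{eq:second}.

\textbf{Step 2.} Let $F=\max(|\nabla f|,\eps\one_X)$, and let $g$ be given by Lemma~\ref{lem:max}(iii). We take $A$ large compared with the constants $C_1,\dots,C_4$ below, which do not depend on it. We claim that
\begin{equation}\label{eq:near}
\dist((z,T_*z),\Gamma_t)\le C_3\,g(z)\qquad\text{for }z\in X,\ 0\le t\le1.
\end{equation}
Let $x\in X$, and let $\zeta$ attain the supremum defining $v_t(T_*x)$. Then $(\zeta,T_*x)\in\Gamma_t$. By the first-order condition, $(\zeta,T_*x')\in\Gamma_0$, where $T_*x'=T_*x-t\nabla f(\zeta)$. Since $|x'-x|\le F(\zeta)/\lambda$, Lemma~\ref{lem:geom}(a) for $\Gamma_0$ and $g$ gives
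\[
|\zeta-x|\le C_1\big(g(x)+\delta(\zeta)+F(\zeta)\big).
\]
The defining property of $g$ now yields $F(\zeta)\le3g(x)$. If $\tau(x)>C_2g(x)$ with $C_2$ large, then $\tau(x')>C_0g(x')$, and Lemma~\ref{lem:geom}(b) gives $|\zeta-x|\lesssim g(x)$. This proves \eqref{eq:near} on $\{\tau>C_2g\}$. Any $z\in X$ with $g(z)\le c$ is at distance at most $Cg(z)$ from this set, so \eqref{eq:near} holds there too. If $g(z)>c$ it is trivial, because $\partial v_t\subset\Om$.

\textbf{Step 3.} Suppose $y_t(\xi)=T_*x$ with $x\in X$, and put $\zeta=x_t(\xi)$. Define $z$ by $z+T_*z=\xi$. Then $|z-\zeta|\le|x-\zeta|/\lambda$. By \eqref{eq:near} we may apply Lemma~\ref{lem:geom}(a) to $\Gamma_t$ and $C_3g$, obtaining $|z-\zeta|\le C_4(g(\zeta)+\delta(\zeta))$. Hence $|z-\zeta|\le2C_4(g(z)+\delta(\zeta))$, and so $F(\zeta)\le2g(z)$. The map $\xi\mapsto z$ is bi-Lipschitz. Therefore $R(t)\lesssim\|g\|_2^2\lesssim[\nabla f]^2+Q$.
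\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
\textbf{Step 1.} Let $K=2\mu+k$. We construct a probability density $\tilde\rho\le K$ and a constant $m$ such that $\tilde w=G(\tilde\rho-\mu)+m$ and $h=w-\tilde w$ satisfy
\begin{equation}\label{eq:comp}
h\ge0\text{ a.e.},\qquad\int_\Om h\,(K-\tilde\rho)=0.
\end{equation}
If $\rho$ is a bounded density, let $\tilde\rho$ minimize $\|\rho-\tilde\rho\|_{\dot H^{-1}}$ among probability densities below $K$. The optimality condition provides $m$ such that $\tilde\rho=K$ on $\{h>0\}$ and $\tilde\rho=0$ on $\{h<0\}$. Testing $-\Delta h=\rho-\tilde\rho$ against $h_-=\max(-h,0)$ gives $\|\nabla h_-\|_2^2=-\int h_-\rho\le0$. So $h_-$ is constant, and it is zero since $\tilde\rho\ne0$.

In general, approximate $\rho$ weakly by bounded densities $\rho_j$. Then $w_j\to w$ in $L^1$. Along a subsequence, $\tilde\rho_j$ converges weakly-$*$ in $L^\infty$ and $G(\tilde\rho_j-\mu)$ converges uniformly. The constants $m_j$ are bounded, because $h_j=0$ on $\{\tilde\rho_j<K\}$, a set of measure at least $1/\|K\|_\infty$. Thus \eqref{eq:comp} passes to the limit.

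Since $|\Delta\tilde w|\le K\lesssim1$, we have $\tilde w\in C^1(\Om)$ and $|\nabla\tilde w|\lesssim1$. By \eqref{eq:mean}, $\tilde w\le w$ everywhere. Symmetry of $G$ gives
\[
\int\tilde w\,d\rho-\int w\,d\mu=\int w(\tilde\rho-\mu)-\int h\mu=\|\nabla\tilde w\|_2^2+\int h(\tilde\rho-2\mu),
\]
and the last integral equals $\int hk$ by \eqref{eq:comp}.

\textbf{Step 2.} Let $F=|\nabla\tilde w|\one_\Om$. The interior gradient estimate for Poisson's equation, applied after reflection, gives for $\zeta\in\Om$ and $0<t\le1$
\[
F(\zeta)\lesssim\fint_{B(\zeta,t)}F+t\sup_{B(\zeta,t)\cap\Om}K.
\]
If $F(\zeta)\ge\delta(\zeta)$, take $t=cF(\zeta)$ and absorb the last term. Otherwise take $t=c\,\delta(\zeta)$ with $c\le1/3$. Then $K=k$ on $B(\zeta,t)$, and the last term is at most $\inf_{B(\zeta,t)}\N_1(\delta k)$. Lemma~\ref{lem:max}(ii) with $\gamma=F+\N_1(\delta k)$ concludes the proof.
\end{proof}

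\begin{proof}[Proof of Proposition~\ref{prop:step}]
Let $\rho=S_\#\nu$ and $\rho_+=S_{+\#}\nu$. Apply Lemma~\ref{lem:bal} with $k=|\Delta f|$, and put $\mathcal G=\int\tilde w\,d\rho-\int w\,d\mu\ge0$. Then $[\nabla(\tilde w\mp f)]^2\lesssim\mathcal G+N^2$. Use $S_+y$ as a competitor in the supremum defining $(u+\sigma(\tilde w\mp f))^*(y)$. Since $\tilde w\le w$, this gives the first inequality below, and Lemma~\ref{lem:smooth} gives the second:
\begin{align*}
\Phi(u+\sigma w)\pm\sigma\int f\,d\rho_+&\le\Phi\big(u+\sigma(\tilde w\mp f)\big)\\
&\le\Phi(u)-\sigma\int(\tilde w\mp f)\,d\rho+C\sigma^2(\mathcal G+N^2+Q).
\end{align*}
Since $u_+\le u+\sigma w$, we also have $E-E_+\ge\Phi(u)-\Phi(u+\sigma w)-\sigma\int w\,d\mu$. For $\sigma$ small it follows that
\[
\frac12\mathcal G+\Big|\int f\,d(\rho_+-\rho)\Big|\le\frac{E-E_+}\sigma+C\sigma(N^2+Q).
\]
Taking $f=0$ proves the first claim. The second follows because
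\[
\Big|\int f\,d(\rho-\mu)\Big|=\Big|\int w\Delta f\Big|\le N\|\nabla\tilde w\|_2+\int(w-\tilde w)k\le N\sqrt{\mathcal G}+\mathcal G.\qedhere
\]
\end{proof}

Both remaining propositions use the fact that a displaced point drags a whole cap with it. Write $W_b$ for the part of the sum $W$ coming from balls of scale $b$.

\begin{lemma}\label{lem:cap}
There are $c_0,c_1\in(0,1)$ such that, if $0<s\le s_0$, $0<a\le c_0s$, and $b$ is the largest scale not exceeding $c_1\sqrt{as}$, then
\[
\big|\{x\in X:a\le\tau(x)\le2a,\ D(x)\ge s\}\big|\lesssim\frac{W_b}{a\sqrt{as}}.
\]
\end{lemma}

\begin{proof}
We choose $c_1$ small, and then $c_0$ so small that $3a\le b$. Let $x$ belong to the set. If $|x^+-x|\ge s$ put $\xi=Tx-T_*x$, and otherwise put $\xi=\nabla^2U(x)(x^--x)$. Then $|\xi|\ge\lambda s$. Monotonicity of $T$, respectively of $S$, gives for almost every $z\in X$
\begin{equation}\label{eq:drag}
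CD(z)|z-x|\ge\xi\cdot(z-x)-C|z-x|^2.
\end{equation}
Let $x+\mathcal Z$ be the cylinder centered at $x$ with height $a$ and radius $b$, whose axis is the normal at the nearest boundary point. By the interior ball condition it lies in $X$, and by convexity $\tau\le3a\le b$ on it. The set
\[
x+\frac{a\xi}{4|\xi|}+\frac12\{\zeta\in\mathcal Z:\xi\cdot\zeta\ge0\}
\]
lies in the cylinder and has measure at least $cab^{d-1}$. On it $\xi\cdot(z-x)\ge\lambda as/4$, so \eqref{eq:drag} gives $D\ge b$ if $c_1$ is small. A bounded number of balls of scale $b$ cover it. Hence $x$ is within $Cb$ of a ball $B$ of scale $b$ with $a_B\gtrsim a$. There are at most $CW_b/(a^2b^d)$ such balls, and each accounts for a measure at most $Cab^{d-1}$ of points $x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
\textbf{Step 1.} We show that $E\lesssim\int_XD\min(D,\tau)$. Let $m$ be the Minkowski gauge of $X$ about an interior point $x_c$. The field $V=(1-m)(x-x_c)$ vanishes on $\partial X$ and has divergence $(d+1)(1-m)-1$. Since $1-m\lesssim\tau$, integration by parts gives $\int_X\tilde e\lesssim\int_X\tau(\tilde e+|\nabla\tilde e|)$ for every Lipschitz $\tilde e\ge0$.

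Take $\tilde e=(e-C\tau^2)_+$, where $e\le CD^2$. By \eqref{eq:e}, $\tilde e+|\nabla\tilde e|\lesssim D\one_{\{D>\tau\}}$ almost everywhere, and $e-\tilde e\le C\min(D,\tau)^2$. The claim follows.

\textbf{Step 2.} Let $s(x)$ be the largest scale not exceeding $D(x)$. Where $\tau>c_0s(x)$, Lemma~\ref{lem:geom}(b) gives $D\lesssim r$. Therefore
\[
E\lesssim Q+\sum_ss\int_{X_s}\tau,\qquad X_s=\{x\in X:\tau\le c_0s,\ D\ge s\}.
\]
There are $O(s^{1-d})$ balls of scale $s$, so $|X_s|\le\sum_{s_B=s}|M_B|\lesssim\sqrt{W/s}$. Use this bound where $\tau\le a_0$, and Lemma~\ref{lem:cap} with $a=2^ja_0$ elsewhere. We find
\[
\int_{X_s}\tau\lesssim a_0\sqrt{W/s}+\frac W{\sqrt{a_0s}}.
\]
The choice $a_0=W^{1/3}$ yields $E\lesssim Q+W^{5/6}\sum_s\sqrt s\lesssim H^{5/6}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
If $Q=0$ then $D=0$ almost everywhere and $H=0$, so assume $Q>0$. Writing $f=f^-$ and $g=f^+\circ S_*$, the quantity to be bounded below is
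\[
\mathcal T=\sum_\pm\int\big(f^\pm(x^\pm)-f^\pm(x)\big)\,d\mu(x).
\]

\textbf{Step 1: a regular potential.} Define on $\R^d$
\[
p(z)=\min_{\zeta\in\Om}\ u(\zeta)-U(\zeta)+\lambda^{-1}|\zeta-z|^2.
\]
The function being minimized is $\lambda^{-1}$-strongly convex, so $\nabla p$ is $C$-Lipschitz. If $(\zeta,y)\in\Gamma$, then $\zeta$ is the minimizer for $z=\zeta+\frac\lambda2(y-T_*\zeta)$, and $\nabla p(z)=y-T_*\zeta$. Hence $|\nabla p|\lesssim\eps$ on $X$, and $|\nabla p|\lesssim r+\delta$ everywhere.

If $(x_1,T_*x_2)\in\Gamma$, then $x_1$ minimizes $u-U+U(\cdot|x_2)$ on $\Om$. As $U(\zeta|x_2)\le\lambda^{-1}|\zeta-x_2|^2$, we get $p(x_2)\ge(u-U)(x_1)+U(x_1|x_2)\ge p(x_1)+\frac\lambda2|x_1-x_2|^2$. In particular
\begin{equation}\label{eq:p}
\pm\big(p(x^\pm)-p(x)\big)\ge\frac\lambda2|x^\pm-x|^2\gtrsim\eps(x)^2.
\end{equation}
Subtract a constant so that $\int_Xp=0$.

The choice $f^\pm=\pm p$ gives $\mathcal T\gtrsim Q$, with $f$ and $g$ uniformly Lipschitz on $\Om$. If $Q$ exceeds a fixed constant $Q_0$, we reflect $f$ and $g$ evenly, mollify them at a small fixed scale, and multiply by a small constant. Since $H\lesssim1$, this proves the proposition in that case. From now on $Q\le Q_0$. The constant $Q_0$ is chosen last, so $\|r\|_\infty$ is as small as we need.

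It suffices to find $f^\pm$ supported in $\{\delta\le4s_0\}$ with
\begin{equation}\label{eq:goal}
|\nabla^2f^\pm|\lesssim1,\qquad\big[\,|\nabla f^\pm|+\delta|\nabla^2f^\pm|\,\big]^2\lesssim H,\qquad\mathcal T\gtrsim H.
\end{equation}
Indeed $S_*$ is bi-Lipschitz and $C^2$, so by Lemma~\ref{lem:max}(i) small multiples of $f$ and $g$ are then test functions of the required size.

\textbf{Step 2: small and large balls.} Let $B^*=C_*B$, where $C_*$ is fixed and large compared with $C_0$. For $L\ge2C_0$, call $B$ \emph{$L$-small} if $s_B\le L\sup_{B^*}r$, and \emph{$L$-large} otherwise. If $B$ is $L$-small, then $r\ge s_B/2L$ on a ball of radius $s_B/2L$ inside $2B^*$. Thus
\begin{equation}\label{eq:small}
\sum_{L\text{-small}}s_B^{d+2}\le C_L\int\sum_{s\le2Lr(x)}s^2\,dx\le C_LQ.
\end{equation}
Let $W'$ be the part of $W$ coming from $L$-large balls. Then $H\le W'+C_LQ$. By \eqref{eq:r} there are finitely many large balls. By Lemma~\ref{lem:geom}, a large ball satisfies
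\begin{equation}\label{eq:large}
\tau\le C_0r\le C_0s_B/L\ \text{ on }M_B,\qquad x^\pm\in2B\ \Rightarrow\ |x^\pm-x|\le5C_0s_B\ \Rightarrow\ x\in B^*.
\end{equation}
In particular $a_B\lesssim s_B/L$. We distinguish the cases $W'\ge\eta_0Q$ and $W'<\eta_0Q$. The constant $\eta_0$ is fixed in Step 5, independently of $L$, and $L$ is fixed in Step 3.

\textbf{Step 3: the case $W'\ge\eta_0Q$.} Here we take $f^+=f^-$, so that the first-order terms cancel.

Discard a large ball $B$ if $2B$ meets $2B'$ for some large $B'$ with $a_{B'}\ge s_B$. The balls discarded because of $B'$ contribute to $W'$ at most
\[
C\sum_{s\le a_{B'}}(s_{B'}/s)^{d-1}s^{d+2}\lesssim a_{B'}^3s_{B'}^{d-1}\lesssim L^{-1}a_{B'}^2s_{B'}^d.
\]
So for $L$ large, the remaining family $\mathcal F$ carries at least half of $W'$. Among the balls of $\mathcal F$ whose doubles contain a given point, every $a_B$ is less than the smallest scale present. Consequently $\sum_{\mathcal F}(a_B/s_B)\one_{2B}\lesssim1$.

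Let $\one_B\le\chi_B\le\one_{2B}$ be a standard smooth cutoff. Let $\vartheta\colon[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For $\theta\le1/(2C_0)$ set
\[
q_B=\chi_B\,\vartheta\Big(\frac\delta{\theta s_B}\Big),\qquad f^+=f^-=-\sum_{B\in\mathcal F}a_Bs_Bq_B.
\]
Outside a convex set $|\nabla^2\delta|\lesssim1/\delta$, so $|\nabla^iq_B|\le C_\theta s_B^{-i}$ for $i=1,2$. The first two conditions in \eqref{eq:goal} follow, the second by Lemma~\ref{lem:max}(iv).

Fix $B\in\mathcal F$, write $s=s_B$, and let $j(x)=\sum_\pm(q_B(x)-q_B(x^\pm))$ for $x\in X$. By \eqref{eq:large}, $j=0$ outside $B^*$. We split $\int j\,d\mu$ using the Lipschitz cutoff $\omega=\min\big(1,(\tau/(C_0r)-1)_+\big)$. It vanishes on $\partial X$ and on $M_B$. Both $1-\omega$ and $r|\nabla\omega|$ are bounded and supported in $\{\tau\le2C_0r\}$.

Where $\omega>0$, Lemma~\ref{lem:geom}(b) gives $D\le C_0r$, and hence $e\lesssim r^2$. Since $q_B\le\chi_B$ with equality on $X$, Taylor's formula and \eqref{eq:e} give there
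\[
j\ge-\nabla\chi_B\cdot(\nabla^2U)^{-1}\nabla e-Cr^2/s^2.
\]
The matrix $\mu(\nabla^2U)^{-1}$ is Lipschitz on $X$. Integrating by parts,
\[
\int\omega j\,d\mu\ge-\frac Cs\int_{B^*\cap X}\Big(\frac{r^2}s+r\one_{\{\tau\le2C_0r\}}\Big).
\]
For the remaining part consider each sign separately. If $\delta(x^\pm)\ge\theta s$, the corresponding term of $j$ equals $\chi_B(x)$. By Lemma~\ref{lem:geom}(a), this happens for at least one sign when $x\in M_B$. If $\delta(x^\pm)<\theta s$, the term is at least $-C|x^\pm-x|/s$, and $|x^\pm-x|\lesssim r+\min(D,\theta s)$. Thus
\[
j\ge\one_{M_B}-\frac Cs\big(r+\min(D,\theta s)\big).
\]
We multiply by $1-\omega$ and use \eqref{eq:D}. On $B^*\cap X$, both $r^2/s$ and $r\one_{\{\tau\le2C_0r\}}$ are at most $Cr^{5/4}\tau^{-1/4}$. Altogether
\begin{equation}\label{eq:ball}
s_B\int j\,d\mu\ge c\,a_Bs_B^d-C\int_{B^*\cap X}r^{5/4}\tau^{-1/4}-C\sum_{\substack{B'\cap B^*\ne\emptyset\\ s_{B'}\le\theta s_B}}a_{B'}s_{B'}^d.
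\end{equation}

Multiply \eqref{eq:ball} by $a_B$ and sum over $\mathcal F$. We have $\int_{B^*\cap X}\tau^{-1/2}\lesssim s_B^{d-1/2}$, and $s_B>Lr$ on $B^*$. By Cauchy--Schwarz, the middle terms sum to at most
\[
C\sum_{\mathcal F}a_Bs_B^{d/2}\Big(s_B^{-1/2}\int_{B^*}r^{5/2}\Big)^{1/2}\lesssim\sqrt{W'}\Big(\int r^{5/2}\sum_{s>Lr}s^{-1/2}\Big)^{1/2}\lesssim L^{-1/4}\sqrt{W'Q}.
\]
In the last terms fix the ratio $s_{B'}/s_B=2^{-i}$. Each $B$ is paired with $O(2^{i(d-1)})$ balls $B'$, and each $B'$ with $O(1)$ balls $B$. By Cauchy--Schwarz this ratio contributes at most $C2^{-i/2}W$. Hence
\[
\mathcal T\ge cW'-CL^{-1/4}\sqrt{W'Q}-C\sqrt\theta\,W.
\]
Since $Q\le W'/\eta_0$, we can fix $L$ so that the second term is absorbed. Then $H\lesssim W'$, and a small $\theta$ gives $\mathcal T\gtrsim H$.

\textbf{Step 4: the case $W'<\eta_0Q$, construction.} Now $H\le C_LQ$. We take $f^\pm=\pm P$, where $P$ is obtained by flattening $p$ away from $X$. Let $L'\ge8C_0$ be a further large constant. For $Q_0$ small, $L'\|r\|_\infty<s_0/4$, so all balls of scale at least $s_0/4$ are $L'$-large.

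Choose a smooth partition of unity $\varphi_\infty+\sum_B\varphi_B=1$ on $\R^d\setminus X$, with
\[
\operatorname{supp}\varphi_B\subset2B\cap\{s_B/4\le\delta\le2s_B\},\qquad\operatorname{supp}\varphi_\infty\subset\{\delta\ge s_0/2\},
\]
and $|\nabla^i\varphi_B|\lesssim s_B^{-i}$ for $i=1,2$. Put $p_B=\fint_{B\cap X}p$ and $\gamma_B=\fint_{B^*}r$. Poincar\'e's inequality on convex sets and \eqref{eq:r} give
\begin{equation}\label{eq:poinc}
\begin{aligned}
|p_B-p_{B'}|&\lesssim s_B\gamma_B&&\text{if }B'\subset B^*\text{ and }s_{B'}\ge s_B/8,\\
|p_B|&\lesssim\sqrt Q\lesssim s_B\gamma_B&&\text{if }s_B\ge s_0/4.
\end{aligned}
\end{equation}
Set $P=p$ on $X$, and outside $X$ set
\[
P=\sum_{L'\text{-small}}\varphi_B\,p+\sum_{L'\text{-large}}\varphi_B\,p_B.
\]
Then $P=p$ near $X$. Call $B$ active at $\zeta$ if $\zeta\in\operatorname{supp}\varphi_B$. If all active balls are $L'$-small, then $P=p$ near $\zeta$. If all are $L'$-large, then $|\nabla P|+\delta|\nabla^2P|\lesssim\gamma_B\le s_B$ by \eqref{eq:poinc}. If both kinds occur, then $|\nabla p|\lesssim s_B$ on the active balls, and $|\nabla P|+\delta|\nabla^2P|\lesssim s_B$. Therefore $|\nabla^2P|\lesssim1$ and
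\[
|\nabla P|+\delta|\nabla^2P|\lesssim r\one_{\{\delta\le r\}}+\sum_{L'\text{-small}}s_B\one_{2B}+\sum_{L'\text{-large}}\gamma_B\one_{2B}.
\]
Apply Lemma~\ref{lem:max}(ii) to the first term, and Lemma~\ref{lem:max}(iv) with \eqref{eq:small} to the others. This gives the second condition in \eqref{eq:goal}, with a constant depending on $L'$.

\textbf{Step 5: the case $W'<\eta_0Q$, lower bound.} Let $Z=\{x\in X:D(x)\ge L'r(x)/4\}$. If an $L'$-large ball $B$ is active at $x^\pm$, then \eqref{eq:large} gives $D(x)\ge s_B/4>L'r(x)/4$. If $\varphi_\infty(x^\pm)\ne0$, then $D(x)\ge s_0/2$. In both cases $x\in Z$. So for $x\notin Z$ we have $P(x^\pm)=p(x^\pm)$, and \eqref{eq:p} applies.

Let $x\in Z$. Then $\tau(x)\le C_0r(x)$. Let $s_1$ be the smallest scale which is at least $C_0r(x)$, so that $s_1\le2C_0r(x)\le D(x)$. For each scale $s\in[s_1,D(x)]$ choose a ball $B_s$ of that scale containing $x$. Then $x\in M_{B_s}$ and $\gamma_{B_s}\lesssim s$. The first ball is $L$-small, and $\eps(x)^2+|p(x)-p_{B_{s_1}}|\lesssim s_1^2$.

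The value $P(x^\pm)$ is a convex combination of $p(x^\pm)$, of the constants $p_B$ for $L'$-large active balls, and of $0$ if $\varphi_\infty(x^\pm)\ne0$. The term $p(x^\pm)$ contributes with the right sign by \eqref{eq:p}. We compare each of the others with $p(x)$ by applying \eqref{eq:poinc} along the chain $B_s$, up to $s=s_B/4$ or $s=s_0/2$ respectively. This gives
\[
\pm\big(P(x^\pm)-P(x)\big)\ge\eps(x)^2-C\sum_{L\text{-small}}s_B^2\one_B(x)-C\sum_{L\text{-large}}s_B\gamma_B\one_{M_B}(x).
\]
By Lemma~\ref{lem:max}(iv), $\sum\gamma_B^2s_B^d\lesssim Q$. Integrating, we obtain
\[
\mathcal T\ge cQ-C\sqrt{W'Q}-C\mathcal E,\qquad\mathcal E=\sum_{L\text{-small}}s_B^2\,|B\cap Z|,
\]
with $c,C$ independent of $L$ and $L'$. We fix $\eta_0$ so that $C\sqrt{\eta_0}\le c/2$.

It remains to make $\mathcal E$ small. Splitting $B\cap Z$ according to whether $\tau\le\theta's_B$, and using \eqref{eq:small},
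\[
\mathcal E\le C_L\theta'Q+\frac C{\theta'^2}\int_Z\tau^2.
\]
On $Z$ we have $D\ge L'\tau/(4C_0)$. Apply Lemma~\ref{lem:cap} for dyadic $a\le C_0\|r\|_\infty$, with $s=L'a/(4C_0)$. Distinct values of $a$ give distinct scales $b$, so $\int_Z\tau^2\lesssim W/\sqrt{L'}\le C_LQ/\sqrt{L'}$. Choosing $\theta'$ small, then $L'$ large, and finally $Q_0$ small, we conclude that $\mathcal T\gtrsim Q\gtrsim H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
By symmetry consider $\psi$-steps. Let $X$ and $Y$ have centers $x_c,y_c$ and radii $R,\beta R$, and let $\mu=m\one_X$. Then $T_*x=y_c+\beta(x-x_c)$. Choose $\Theta>1$ with $B(y_c,\Theta\beta R)\subset\Om$, and start from
\[
u_0=\Big(y_c\cdot x+\frac{\Theta\beta}2|x-x_c|^2\Big)^{**}.
\]
If $x_c=y_c$ and $\beta<1$, the choice $\Theta=1/\beta$ corresponds to a constant potential.

Write $t=|x-x_c|$. We claim that on $X$ we have $\nabla u_n(x)=y_c+\beta\zeta_n(t)(x-x_c)/t$, with $\zeta_n$ continuous and nondecreasing and $t\le\zeta_n(t)\le\Theta t$. This holds for $n=0$, with $\zeta_0=\Theta t$. If it holds for $n$, then $S_{n\#}\nu$ is radial and gives mass $(\min(\zeta_n(t),R)/R)^d$ to the closed ball of radius $t$. So $w$ is radial, $C^1$, and constant outside $X$. The function $u_n+\sigma w$ has the claimed form, with
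\begin{equation}\label{eq:radial}
\zeta_{n+1}=\zeta_n-\frac{\sigma m}{\beta d}\Big(\frac{\min(\zeta_n,R)^d}{t^{d-1}}-t\Big).
\end{equation}
Suppose $\sigma m\Theta^{d-1}\le\beta$. In the region $t\le\zeta_n\le\Theta t$, $t\le R$, the right side is nondecreasing in both $\zeta_n$ and $t$, and lies between $t$ and $\zeta_n$. Hence $u_n+\sigma w$ is convex, with gradient in $\Om$. It therefore equals $u_{n+1}$, and the claim follows.

By \eqref{eq:radial}, $\zeta_n(t)\ge\Theta t-C\sigma n(R-t)$ for $R/2\le t\le R$. Thus $\zeta_n(t)\ge t+c$ on $[R-2a,R]$, where $a=c'/(1+\sigma n)$ and $c'$ is small. If $R-a\le t\le R$, let $x'$ be the point at radius $t-a$ on the same ray as $x$. Then
\[
e_n(x)\ge u_n(x)-u_n(x')-T_*x\cdot(x-x')\ge\beta a(c-a).
\]
Integrating over this shell gives $E_n\gtrsim a^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\textbf{Step 1: the initial pair.} Fix $x_0\in\partial X$ with outer normal $\mathbf n$. Fix $\beta>0$ so that $y_1=T_*x_0+\beta\mathbf n$ is interior to $\Om$. For small $a>0$ let
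\[
\ell(x)=U(x_0)+y_1\cdot(x-x_0)+a,\qquad v_0=\max(U,\ell)^*,\qquad u_0=v_0^*.
\]
On $X$ the function $\max(U,\ell)$ has subgradients in $\Om$, so it equals $u_0$ there. We have
\[
\ell(x)-U(x)=a+\beta\mathbf n\cdot(x-x_0)-U(x|x_0).
\]
Hence the cap $\mathcal C=X\cap\{\ell\ge U\}$ lies in $\{\tau\le a/\beta\}\cap B(x_0,C\sqrt a)$, and $|\mathcal C|\lesssim a^{3/2}$. By the interior ball condition, $\mathcal C'=X\cap\{\ell-U\ge3a/4\}$ has area at least $ca^{3/2}$.

On $X$ we have $e_0\le u_0-U\le a\one_{\mathcal C}$. So $\eps_0$ and $D_0$ vanish on $X\setminus\mathcal C$, and $\eps_0\lesssim a$ because it is Lipschitz. In the plane $W=\sum|M_B|^2$. Therefore
\[
E_0\lesssim a^{5/2},\qquad Q_0\lesssim a^{7/2},\qquad W_0\lesssim\sum_s\min(s^2,|\mathcal C|)\,|\mathcal C|\lesssim a^3\log(1/a),
\]
where the index $0$ refers to the initial pair. By \eqref{eq:sum}, $\sigma\sum_kH_k\lesssim a^{5/2}$.

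\textbf{Step 2: a slowly increasing quantity.} Let $x_1=x_0-2a\mathbf n/\beta\in X\setminus\mathcal C$ and $s=a^2$, and define
\[
\Lambda_k=\fint_{B(x_1,s)}u_k+\fint_{B(y_1,s)}v_k.
\]
In a $\psi$-step, $u_{k+1}\le u_k+\sigma w$ and $v_{k+1}\le v_k-\sigma\inf w$. Put $w_s(z)=\fint_{B(z,s)}w$. By \eqref{eq:mean},
\[
\Lambda_{k+1}-\Lambda_k\le2\sigma\|w_s\|_\infty+C\sigma s^2.
\]
Now $w_s(z)=\int\big(G_s(z,x^-)-G_s(z,x)\big)\,d\mu(x)$, where $G_s$ is the Green function averaged over $B(z,s)$. In the plane, $|G_s|\lesssim\log(1/s)$ and $|\nabla_xG_s(z,x)|\lesssim(s+|x-z|)^{-1}$. Applying \eqref{eq:Dint} on $O(\log(1/s))$ dyadic balls around $z$, we find
\[
|w_s(z)|\lesssim\log(1/s)\int_X\min\Big(1,\frac{D_k(x)}{s+|x-z|}\Big)dx\lesssim\log^2(1/a)\sqrt{H_k}.
\]
The same bounds hold for $\phi$-steps, since $T_*$ is bi-Lipschitz. Let $t=2+\sigma n$. By Step 1 and Cauchy--Schwarz,
\[
\Lambda_{2n}-\Lambda_0\lesssim ta^4+\sqrt t\,a^{5/4}\log^2(1/a).
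\]
Choose $a=c\,t^{-2}\log^{-8}t$ with $c$ small. Then $\Lambda_{2n}-\Lambda_0\le a/4$.

\textbf{Step 3: the cap survives.} The potentials are uniformly Lipschitz, so the averages in $\Lambda_k$ differ from the values at the centers by $O(a^2)$. Moreover $u_0(x_1)=U(x_1)$, and $v_0(y_1)$ is at most the constant $x\cdot y_1-\ell(x)$. Hence
\[
u_{2n}(x_1)+v_{2n}(y_1)\le U(x_1)+x\cdot y_1-\ell(x)+a/2.
\]
For $x\in\mathcal C'$, conjugacy gives
\begin{align*}
e_{2n}(x)&\ge\big(x\cdot y_1-v_{2n}(y_1)\big)+\big(x_1\cdot T_*x-u_{2n}(x_1)\big)-x\cdot T_*x\\
&\ge\ell(x)-U(x)-U(x_1|x)-a/2\ge a/4-C|x-x_1|^2.
\end{align*}
This is at least $a/8$ on $\mathcal C'\cap B(x_0,c\sqrt a)$, which still has area at least $ca^{3/2}$ by the interior ball condition. Thus $E_{2n}\gtrsim a^{5/2}\gtrsim t^{-5}\log^{-20}t$.
\end{proof}

\end{document}
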